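\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\boot}{\mathtt{boot}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Privacy Cost of the Bootstrap:\\ Exact Limits and Sharp Second-Order Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The differentially private (DP) bootstrap releases $B$ private estimates, each computed on a fresh resample. For mechanisms satisfying Gaussian DP (GDP), Wang, Cheng and Awan proved that resampling asymptotically inflates the privacy parameter by at most $\sqrt{2-2/e}$. We analyze the $B$ releases jointly, allowing adaptive mechanisms and any sample size $n\ge2$. For general $f$-DP mechanisms, we prove that resampling has no asymptotic cost if and only if the composition without resampling converges to $G_\mu\otimes f_{0,\delta}$ for some $\mu$ and $\delta$. For $(\mu/\sqrt B)$-GDP mechanisms, we determine the worst case to second order: up to $o(B^{-1/2})$, its privacy profile is that of GDP with parameter $\mu+\kappa(1-1/n)\mu^2/(2\sqrt B)$, where $\kappa\in(0.772,0.787)$ is the value of an explicit variational problem. For Gaussian noise added to arbitrary vector statistics, the worst-case cost has exact order $1/B$. Neither of the last two results can be obtained by composing an $f$-DP guarantee for one release, even an optimal one. We also give non-asymptotic guarantees.
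\end{abstract}

\section{Introduction}

An analysis of confidential data should report an estimate together with its uncertainty, and both can reveal information about individuals. Differential privacy \cite{dwork} limits what is revealed. Its $f$-DP formulation \cite{drs} does so by bounding the power of every test between two datasets that differ in one record.

The bootstrap \cite{efron} is a general way to measure uncertainty. Its private version runs a DP mechanism on each of $B$ resamples. A record may be absent from a resample, which helps privacy, or occur several times, which hurts. Brawner and Honaker \cite{bh} claimed that the net cost is zero. Wang, Cheng and Awan \cite{wca} refuted this for a single release, proved a valid $f$-DP guarantee for that release, and composed it. They concluded that $B$ bootstrapped $(\mu/\sqrt B)$-GDP mechanisms are asymptotically $\sqrt{2-2/e}\,\mu$-GDP. They also raised the possibility of tightening the analysis and of extending it beyond GDP.

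\paragraph{Our contributions}
We study the actual worst-case privacy of the $B$ releases. First, we prove a non-asymptotic guarantee by interpolating between the two neighboring datasets and bounding how fast the power of a test on the whole output can change (Theorem~\ref{thm:finite}). Second, we characterize the $f$-DP guarantees for which the bootstrap is asymptotically free (Theorem~\ref{thm:free}). For GDP, this replaces the factor $\sqrt{2-2/e}$ by the optimal factor $1$. Third, we find the leading term of the remaining cost, with matching upper and lower bounds (Theorem~\ref{thm:second}). It has order $B^{-1/2}$. For Gaussian mechanisms, which are used for inference in \cite{wca}, the order drops to $B^{-1}$ (Theorem~\ref{thm:gauss}). Finally, we show that composing any single-release $f$-DP guarantee gives a strictly larger second-order term than either result (Proposition~\ref{prop:single}). All upper bounds allow adaptive mechanisms and are uniform in $n$. Uniformity matters because \cite{wca} recommends taking $B$ proportional to $n$, whereas its limit theorem fixes $n$.

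\paragraph{Related work}
Balle et al.\ \cite{bbg} analyzed one round of sampling with replacement through group privacy, and C.~Wang et al.\ \cite{mixture} developed $f$-DP bounds for mixtures. Dette and Graw \cite{dg} extended the analysis of \cite{wca} to the $m$ out of $n$ bootstrap. For particular noise distributions under sampling with replacement, Schuchardt et al.\ \cite{schuchardt} derived dominating pairs and Birrell et al.\ \cite{birrell} derived R\'enyi bounds. R\"ais\"a et al.\ \cite{raisa} showed that Poisson subsampling of the Gaussian mechanism asymptotically amounts to rescaling the noise by the sampling rate, which is the analogue of our factor $1$. Lebeda et al.\ \cite{lebeda} showed that the worst datasets for one subsampled release need not remain worst under composition. Zheng et al.\ \cite{zheng} gave Edgeworth corrections for composing a specified tradeoff function; our expansion concerns a supremum over mechanisms. S.~Pandey et al.\ \cite{oneshot} and Sohn and Ro\v{c}kov\'a \cite{sohn} use different procedures that avoid privatizing every replicate.

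Several of our tools are known. Divergences between three pairwise neighboring inputs were used by Y.-X.~Wang et al.\ \cite{wbk} for sampling without replacement. The description of composition limits in Lemma~\ref{lem:limit} is a form of the theory of infinitely divisible experiments \cite{jms}, which A.~Pandey et al.\ \cite{infdiv} applied to $f$-DP. We also use a derivative formula of Margulis--Russo type, Lindeberg's replacement method and Esseen's smoothing inequality.

\paragraph{Organization}
Section~\ref{sec:background} fixes notation and recalls earlier results. Section~\ref{sec:privacy} states the privacy theorems, Section~\ref{sec:inference} explains their effect on noise calibration, and Section~\ref{sec:conclusion} lists open questions. The proofs are in Appendix~\ref{sec:proofs}.

\section{Background on privacy and convex order}\label{sec:background}

Throughout, $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$, and $I(a)=\varphi(\Phi^{-1}(a))$. Datasets in $\mathcal X^n$ are \emph{neighbors} if they differ in at most one entry. Mechanisms are Markov kernels with standard Borel output spaces. A \emph{test} $\psi$ takes values in $[0,1]$, and $P\psi$ is its mean under $P$.

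\begin{definition}[$f$-DP \cite{drs}]
The tradeoff function of $P$ and $Q$ is $T(P,Q)(\alpha)=\inf\{1-Q\psi:P\psi\le\alpha\}$. It is \emph{symmetric} if it equals $T(Q,P)$. For symmetric $f$, we call $P$ and $Q$ \emph{$f$-close} if $T(P,Q)\ge f$. A mechanism is $f$-DP if its output laws on any two neighbors are $f$-close.
\end{definition}

Every tradeoff function used as a guarantee below is symmetric. The function $G_\mu=T(\cN(0,1),\cN(\mu,1))$ defines $\mu$-GDP, and $f_{\ep,\delta}$ denotes the function that defines $(\ep,\delta)$-DP. The tensor product $\otimes$ corresponds to taking product measures. Put $H_\gamma(P\|Q)=\sup_\psi(P\psi-\gamma Q\psi)$. The \emph{privacy profile} of $f$ is $\delta_f(\ep)=\sup_a\{1-f(a)-e^\ep a\}$ for $\ep\ge0$. Convergence of tradeoff functions will mean pointwise convergence of their profiles. The profile of $G_\mu$ satisfies
\begin{equation}\label{eq:gdp}
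\delta_\mu(\ep)=\Phi\Big(\frac\mu2-\frac\ep\mu\Big)-e^\ep\,\Phi\Big(-\frac\mu2-\frac\ep\mu\Big),
\qquad
\frac{\partial}{\partial\mu}\delta_\mu(\ep)=\varphi\Big(\frac\ep\mu-\frac\mu2\Big).
\end{equation}

\begin{proposition}[Duality, post-processing and composition \cite{drs}]\label{prop:drs}\leavevmode
\begin{enumerate}
\item $P$ and $Q$ are $f$-close if and only if $H_{e^\ep}(P\|Q)$ and $H_{e^\ep}(Q\|P)$ are at most $\delta_f(\ep)$ for all $\ep\ge0$.
\item (Blackwell) $T(P,Q)\ge T(P',Q')$ if and only if a Markov kernel maps $P'$ to $P$ and $Q'$ to $Q$.
\item The adaptive composition of $B$ mechanisms satisfying $f$-DP is $f^{\otimes B}$-DP. Also $G_\nu^{\otimes B}=G_{\nu\sqrt B}$ and $f_{0,\delta}^{\otimes B}=f_{0,1-(1-\delta)^B}$.
\end{enumerate}
\end{proposition}

\paragraph{Convex order}
We write $X\cx X'$ if $\E g(X)\le\E g(X')$ for all convex $g$. For centered variables, this is equivalent to $\pi_X\le\pi_{X'}$, where $\pi_X(x)=\E(X-x)_+$ \cite[Section 3.A]{ss}. The Neyman--Pearson argument gives
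\begin{equation}\label{eq:np}
\sup\{\E[X\psi]:0\le\psi\le1,\ \E\psi=a\}=\inf_x\{xa+\pi_X(x)\}.
\end{equation}
For $X=Z$, both sides equal $I(a)$.

\paragraph{The DP bootstrap}
The resample $\boot(D)$ consists of $n$ independent uniform draws from $D$. In round $b=1,\dots,B$, a mechanism $\cM_b$, which may depend on earlier outputs, is run on a fresh secret resample, and its output $Y_b$ is released. A given record occurs $N\sim\mathrm{Binomial}(n,1/n)$ times in a resample. We have $\E N=1$ and
\[
v_n:=\Var N=\E[N(N-1)]=1-1/n,
\]
and every moment of $N$ is bounded uniformly in $n$.

\begin{proposition}[Asymptotic composition \cite{wca}]\label{prop:wca}
Fix $n$. If every $\cM_b$ is $(\mu/\sqrt B)$-GDP, then the DP bootstrap satisfies an $f$-DP guarantee that converges to $G_{c_n\mu}$ as $B\to\infty$, where $c_n^2=(2-1/n)(1-(1-1/n)^n)$ increases to $2-2/e$.
\end{proposition}

\section{Joint privacy analysis of the bootstrap releases}\label{sec:privacy}

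We begin with a guarantee for finite $B$, then study the limit, and then the correction to the limit. The quantity of interest is the following.

\begin{definition}[Worst-case profile]
Let $\delta^*_{B,n}(f;\ep)$ be the supremum of $H_{e^\ep}(P\|Q)$, where $P$ and $Q$ are the laws of $(Y_1,\dots,Y_B)$ on two neighbors of size $n$. The supremum is over all data spaces, all neighbors, and all adaptive choices of $f$-DP mechanisms $\cM_b$.
\end{definition}

Without resampling, the corresponding worst case is the profile of $f^{\otimes B}$.

\subsection{$f$-DP guarantee for finitely many bootstrap samples}\label{sec:finite}

Let $\bar\alpha\le1/2$ be the fixed point of $f$, and define
\[
V_f(a)=1-f(\bar a)-\bar a,\qquad \bar a=\min\{a,1-a,\bar\alpha\}.
\]
This is a concave function on $[0,1]$. If $f(0)=1$, it vanishes at both endpoints, so $W_f=V_f'(U)$ is centered when $U$ is uniform on $[0,1]$.

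\begin{theorem}\label{thm:finite}
Let each $\cM_b$ be $f$-DP, where $f(0)=1$ and $\bar\alpha<1/2$. Let $S$ be a sum of $B$ independent copies of $W_f$, and put $V_{f,B}(a)=\inf_x\{xa+\pi_S(x)\}$. For every $n$, any test between two neighbors based on $(Y_1,\dots,Y_B)$, with type I and type II errors $\alpha$ and $\beta$ such that $\alpha+\beta<1$, satisfies
\[
\int_\alpha^{1-\beta}\frac{da}{V_{f,B}(a)}\le1 .
\]
\end{theorem}

Evaluating this bound requires only a $B$-fold convolution on the real line and one-dimensional integration.

\paragraph{Example: GDP mechanisms}
For $f=G_\nu$ we have $\bar\alpha=\Phi(-\nu/2)$. Taking $U=\Phi(-Z)$ gives
\begin{equation}\label{eq:W}
W_{G_\nu}=\operatorname{sign}(Z)\big(e^{\nu|Z|-\nu^2/2}-1\big)_+,
\qquad
\|W_{G_\nu}/\nu-Z\|_4=O(\nu)\quad(\nu\to0).
\end{equation}
The same argument also gives a closed form suited to very small $\delta$.

\begin{corollary}\label{cor:tail}
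If $r>0$ and $\nu_r:=(e^{\nu r}-1)/r\le1$, then for all $B$, $n$ and $\ep\ge0$,
\[
\delta^*_{B,n}(G_\nu;\ep)\le\delta_{\nu_r\sqrt B}(\ep)+4B\,\Phi(1-r).
\]
\end{corollary}

With $\nu=\mu/\sqrt B$ and any $r=o(\sqrt B)$, we have $\nu_r\sqrt B\to\mu$. The factor $1$ therefore remains valid when the additive term must be as small as any prescribed $e^{-o(B)}$.

\begin{remark}
For resamples of size $m$, the derivative \eqref{eq:russo} in the proof is multiplied by $m/n$. Hence Theorem~\ref{thm:finite} holds with right side $m/n$, and Corollary~\ref{cor:tail} holds with $(m/n)\nu_r$ in place of $\nu_r$. With $N\sim\mathrm{Binomial}(m,1/n)$, the resulting asymptotic factor is $\E N$. The factor in \cite{wca,dg} is $\sqrt{\Pr(N>0)\,\E N^2}$, which is strictly larger for $m,n\ge2$ by the Cauchy--Schwarz inequality. We do not claim that our finite bounds improve on theirs for every $B$ and $\ep$; one may use the better of the two.
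\end{remark}

\subsection{Asymptotic composition for general tradeoff functions}\label{sec:free}

The next theorem identifies when resampling leaves the limiting guarantee unchanged. It needs no moment conditions on the privacy loss.

\begin{theorem}\label{thm:free}
Suppose that $f_B^{\otimes B}\to f\not\equiv0$, and let $n_B\ge2$ be any sequence. Then $\liminf_B\delta^*_{B,n_B}(f_B;\ep)\ge\delta_f(\ep)$ for all $\ep\ge0$. Moreover,
\[
\lim_{B\to\infty}\delta^*_{B,n_B}(f_B;\ep)=\delta_f(\ep)\quad\text{for all }\ep\ge0
\]
if and only if $f=G_\mu\otimes f_{0,\delta}$ for some $\mu\ge0$ and $\delta\in[0,1)$.
\end{theorem}

\begin{remark}
The bootstrap is thus asymptotically free for $(\mu/\sqrt B)$-GDP mechanisms. It is also free for $(\mu/\sqrt B,\ell/B)$-DP mechanisms, whose composition tends to $G_\mu\otimes f_{0,1-e^{-\ell}}$ \cite{drs}. In contrast, let $f_B$ be the guarantee of a mechanism that runs a $1$-GDP mechanism with probability $1/B$ and otherwise outputs a null symbol. The limit is then a Poisson mixture of Gaussian experiments, and the bootstrap is not free on the class of $f_B$-DP mechanisms.
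\end{remark}

\subsection{Exact second-order cost for GDP mechanisms}\label{sec:second}

From here on, $\mu>0$ is fixed and $\nu=\mu/\sqrt B$. The symbols $O$ and $o$ refer to $B\to\infty$. They may depend on $\mu$, but they are uniform in $n\ge2$ and $\ep\ge0$. Define
\begin{equation}\label{eq:kappa}
\kappa=\sup\big\{\E[Z^2\Gamma]:\ \Gamma+Z/2\cx Z,\ \ \Gamma-Z/2\cx Z\big\},
\end{equation}
where $\Gamma$ ranges over random variables jointly distributed with $Z$.

\begin{theorem}\label{thm:second}
We have $0.772<\kappa<0.787$, and
\[
\delta^*_{B,n}(G_{\mu/\sqrt B};\ep)=\delta_\mu(\ep)+\frac{\kappa\,v_n\,\mu^2}{2\sqrt B}\,\varphi\Big(\frac\ep\mu-\frac\mu2\Big)+o(B^{-1/2}).
\]
The same expansion holds if the supremum is restricted to repeating one real-valued mechanism on a three-point data space.
\end{theorem}

By \eqref{eq:gdp}, the effective GDP parameter is $\mu+\kappa v_n\mu^2/(2\sqrt B)$, and adaptivity has no effect at this order. The mechanisms in the lower bound distort a noisy sum by a nonlinear map whose strength grows with the number of copies of the record. The resamples that carry the most signal are stretched the most. The constraints in \eqref{eq:kappa} describe how much distortion is compatible with GDP.

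\subsection{Second-order cost for the Gaussian mechanism}\label{sec:gauss}

Let $\delta^{\mathrm G}_{B,n}(\nu;\ep)$ be the worst-case profile when each $\cM_b$ adds standard Gaussian noise to a vector statistic of $\ell_2$-sensitivity at most $\nu$. The statistics may be nonlinear, adaptively chosen, and of any finite dimension.

\begin{theorem}\label{thm:gauss}
We have
\[
\frac{v_n(3v_n-1)\mu^3}{8B}\,\varphi\Big(\frac\ep\mu-\frac\mu2\Big)-O\big(e^\ep B^{-3/2}\big)
\le\delta^{\mathrm G}_{B,n}(\mu/\sqrt B;\ep)-\delta_\mu(\ep)\le O\big(e^\ep B^{-1}\big).
\]
\end{theorem}

Since $v_n\ge1/2$, the excess is $\Theta(1/B)$ at each fixed $\ep$. The next result explains why Theorems~\ref{thm:second} and~\ref{thm:gauss} require more than a sharper guarantee for one release.

\begin{proposition}\label{prop:single}
Let $\cM(x_1,\dots,x_n)=\nu\sum_ix_i+Z$ on $\{0,1\}^n$. If $g_B$ is any symmetric tradeoff function such that $\cM\circ\boot$ is $g_B$-DP, then
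\[
\delta_{g_B^{\otimes B}}(\ep)\ge\delta_\mu(\ep)+\sqrt{\frac2\pi}\,\frac{v_n\,\mu^2}{2\sqrt B}\,\varphi\Big(\frac\ep\mu-\frac\mu2\Big)-O\big(e^\ep B^{-1}\big).
\]
\end{proposition}

As $\sqrt{2/\pi}>0.797>\kappa$, composing a single-release $f$-DP guarantee gives the wrong constant for GDP mechanisms and the wrong order for Gaussian mechanisms.

\section{Consequences for statistical inference}\label{sec:inference}

For a statistic of sensitivity $\Delta$ and a target of $\mu$-GDP, the algorithm in \cite{wca} adds noise of variance $\sigma_e^2=(2-2/e)B\Delta^2/\mu^2$ to each replicate. By Theorem~\ref{thm:gauss}, the choice
\[
\sigma_e^2=B\Delta^2/\mu^2
\]
meets the same asymptotic target, with error $O(e^\ep/B)$ however $n$ grows. This variance is about $21\%$ smaller. Averaging the replicates leaves noise of variance $\Delta^2/\mu^2$, the same as in one $\mu$-GDP Gaussian release. The intervals and the deconvolution method of \cite{wca} take $\sigma_e^2$ as an input and can be run with the smaller value. For a strict guarantee at a given $B$, the noise should be calibrated by a finite bound such as Theorem~\ref{thm:finite}.

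\section{Conclusion}\label{sec:conclusion}

We have characterized when the DP bootstrap is asymptotically free, found its exact second-order cost for GDP mechanisms, and found the exact order of its cost for Gaussian mechanisms. Three questions remain. We do not have a closed form for $\kappa$. We have not determined the coefficient of $1/B$ in Theorem~\ref{thm:gauss}. When the condition of Theorem~\ref{thm:free} fails, we prove that there is a cost but do not compute it.

\appendix

\section{Proofs for Section \ref{sec:privacy}}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:finite}}

\begin{lemma}\label{lem:three}
If $R,A,A'$ are pairwise $f$-close, then $|A'\psi-A\psi|\le V_f(R\psi)$ for every test $\psi$. If also $f(0)=1$, the three laws are mutually absolutely continuous, and $W=d(A'-A)/dR$ satisfies $W\cx W_f$ under $R$.
\end{lemma}

\begin{proof}
Put $h=1-f$. By symmetry of $f$, the concave function $h(a)-a$ is maximal at $\bar\alpha$. Replacing $\psi$ by $1-\psi$ and exchanging $A$ and $A'$ as needed, assume that $a=R\psi\le1/2$ and $x=A\psi\le y=A'\psi$. Closeness gives $y\le h(x)$ and $y\le h(a)$. If $a\ge\bar\alpha$ or $x\le a$, then $y-x\le h(x)-x\le V_f(a)$. Otherwise $y-x\le h(a)-a=V_f(a)$.

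If $h(0)=0$, the three laws have the same null sets, $W$ is centered, and
\[
\pi_W(t)=\sup_\psi\{A'\psi-A\psi-tR\psi\}\le\sup_a\{V_f(a)-ta\}=\pi_{W_f}(t).\qedhere
\]
\end{proof}

We now construct the interpolation used in all upper bounds. Fix neighbors $D=(x,x_2,\dots,x_n)$ and $D'=(x',x_2,\dots,x_n)$, and let $\theta\in[0,1]$. Generate each entry of each resample independently by drawing a uniform index $i$. If $i\ge2$, the entry is $x_i$. If $i=1$, it is $x'$ with probability $\theta$ and $x$ otherwise. The values $\theta=0$ and $\theta=1$ give the bootstrap on $D$ and on $D'$. For a test $\psi$, put $a(\theta)=\E_\theta\psi(Y_1,\dots,Y_B)$.

Let $J_1,\dots,J_B$ be independent uniform positions in $\{1,\dots,n\}$. Given the earlier outputs, let $R_b$ be the law of $\cM_b$ on the $b$th resample. Let $A_b$ and $A_b'$ be its laws when entry $J_b$ is overwritten by $x$ and by $x'$, respectively. These three laws are pairwise $f$-close. Let $\cF_b$ be generated by the first $b$ resamples, positions and outputs.

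\begin{lemma}\label{lem:score}
If $B=1$, then $|a'(\theta)|\le V_f(a(\theta))$. For any $B$, if $f(0)=1$, then
\[
a'(\theta)=\E_\theta[\psi S_\theta],\qquad S_\theta=\sum_{b=1}^BW_b,\qquad W_b=\frac{d(A_b'-A_b)}{dR_b}(Y_b),
\]
and $W_b\cx W_f$ conditionally on $\cF_{b-1}$.
\end{lemma}

\begin{proof}
Let $\Psi$ be the conditional mean of $\psi$ given all resamples, and let $\Psi^{b,j\to x}$ be its value when entry $j$ of resample $b$ is overwritten by $x$. The function $a(\theta)$ is multilinear in the laws of the $nB$ entries. The product rule gives
\begin{equation}\label{eq:russo}
a'(\theta)=\sum_{b=1}^B\frac1n\sum_{j=1}^n\E_\theta\big[\Psi^{b,j\to x'}-\Psi^{b,j\to x}\big].
\end{equation}
For $B=1$, this equals $\E_\theta[A_1'\psi-A_1\psi]$, so Lemma~\ref{lem:three} and the concavity of $V_f$ give the first claim. Overwriting an entry of resample $b$ changes only the $b$th kernel in the joint law of the outputs. When $f(0)=1$, it therefore multiplies that law by $(dA_b/dR_b)(Y_b)$ or $(dA_b'/dR_b)(Y_b)$. This gives the formula for $a'$. Lemma~\ref{lem:three} gives the convex order conditionally on $\cF_{b-1}$, the $b$th resample and $J_b$, and we average over the last two.
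\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Replace $W_B,W_{B-1},\dots,W_1$ in turn by independent copies of $W_f$. By Lemma~\ref{lem:score}, each replacement increases the sum in convex order, so $S_\theta\cx S$. By \eqref{eq:np}, $a'(\theta)\le V_{f,B}(a(\theta))$. Hence, for every $\eta>0$,
\[
\int_{a(0)}^{a(1)}\frac{da}{V_{f,B}(a)+\eta}=\int_0^1\frac{a'(\theta)\,d\theta}{V_{f,B}(a(\theta))+\eta}\le1 .
\]
Here $a(0)=\alpha$ and $a(1)=1-\beta$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
For $|z|\ge\nu/2$, we have $V_{G_\nu}(\Phi(z))=\varphi(z)\int_0^\nu e^{|z|t-t^2/2}dt$. For $|z|<\nu/2$, we have $V_{G_\nu}(\Phi(z))\le\nu\varphi(0)\le\nu\varphi(z)e^{\nu|z|/2}$. Both expressions are at most $\varphi(z)\int_0^\nu e^{|z|t}dt$, which is at most $\nu_r\varphi(z)$ when $|z|\le r$.

Consider one release. By Lemma~\ref{lem:score}, the function $\Phi^{-1}(a(\theta))$, clipped to $[-r,r]$, is $\nu_r$-Lipschitz. With $h=1-G_{\nu_r}$ and $p=\Phi(-r)$, it follows that
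\[
a(1)\le h(\max\{a(0),p\})+p\le h(a(0))+2\Phi(1-r).
\]
Put $\delta=4\Phi(1-r)$, which we may assume is below $1$. Since $\delta_{\nu_r}\le2\Phi(1/2)-1<1/2$, one release has profile at most
\[
\delta_{\nu_r}+\delta/2\le\delta+(1-\delta)\delta_{\nu_r}.
\]
The right side is the profile of $G_{\nu_r}\otimes f_{0,\delta}$. Part 3 of Proposition~\ref{prop:drs} completes the proof.
\end{proof}

\subsection{Proofs for Section \ref{sec:free}}

For densities $p,q$ and $0<t<1$, Taylor's formula for $x\mapsto tx+1-t-x^t$ at $x=1$ gives
\begin{equation}\label{eq:hell}
1-\int p^tq^{1-t}=t(1-t)\int_1^\infty\big[H_\gamma(p\|q)\gamma^{t-2}+H_\gamma(q\|p)\gamma^{-t-1}\big]d\gamma .
\end{equation}
If $T(p,q)=f$ is symmetric, write $\rho_f(t)=\int p^tq^{1-t}$ and $d_f(s)=\delta_f(\log(1+s))$. The function $d_f$ is convex, nonincreasing and $1$-Lipschitz, and $\rho_f$ is multiplicative under $\otimes$. Equation \eqref{eq:hell} becomes
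\[
1-\rho_f(t)=t(1-t)\int_0^\infty d_f\,k_t,\qquad k_t(s)=(1+s)^{t-2}+(1+s)^{-t-1}.
\]
Here $k_t\le k_t(0)=2$ and $\int_0^\infty k_t=1/(t(1-t))$.

Substituting $1+s=e^\ep$ turns $k_t(s)\,ds$ into $2e^{-\ep/2}\cosh((t-\frac12)\ep)\,d\ep$. By uniqueness of two-sided Laplace transforms, a finite function $t\mapsto2c+\int d\,k_t$ on $(0,1)$ determines the number $c\ge0$ and the continuous function $d\ge0$. In particular, $\rho_f$ determines $f$. Moreover, tradeoff functions converge to $f$ if and only if their transforms converge to $\rho_f$. One direction is bounded convergence. The other follows from uniqueness and the Arzel\`a--Ascoli theorem.

\begin{lemma}\label{lem:limit}
Suppose that $f_B^{\otimes B}\to f\not\equiv0$, and write $d_B=d_{f_B}$. Then $d_B(0)\to0$. There are $c\ge0$ and a continuous nonincreasing function $d\ge0$ on $(0,\infty)$ such that, for $s>0$ and $0<t<1$,
\[
Bd_B(s)\to d(s),\qquad B\int_0^sd_B\to c+\int_0^sd,\qquad
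\Lambda(t):=\frac{-\log\rho_f(t)}{t(1-t)}=2c+\int_0^\infty d\,k_t .
\]
The limit $f$ has the form $G_\mu\otimes f_{0,\delta}$ if and only if $d$ is constant.
\end{lemma}

\begin{proof}
Since $\rho_{f_B}^B\to\rho_f>0$, we have $B\int d_Bk_t\to\Lambda(t)<\infty$. The bound $d_B(s)\ge d_B(0)-s$ then gives $d_B(0)\to0$, and monotonicity gives $Bd_B(s)=O(1/\min\{s,1\})$. By convexity, every subsequence has a further subsequence along which $Bd_B$ converges locally uniformly on $(0,\infty)$ to some $d$, and $B\int_0^1d_B$ converges. Write the latter limit as $c+\int_0^1d$; Fatou's lemma gives $c\ge0$. The displayed relations follow along this subsequence, because $k_t$ is continuous and integrable. The function $\Lambda$ determines $(c,d)$, so they hold along the whole sequence. Finally, the transform of $G_\mu\otimes f_{0,\delta}$ is $(1-\delta)e^{-\mu^2t(1-t)/2}$, which corresponds to $c=\mu^2/4$ and $d\equiv-\log(1-\delta)$.
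\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\emph{Upper bound when $d\equiv\ell$.}
For $s>0$, the definitions give $V_{f_B}(a)\le d_B(s)+sa$. For one release, Lemma~\ref{lem:score} and Gr\"onwall's inequality yield
\[
a(1)\le e^sa(0)+e^sd_B(s).
\]
Let $g_B$ be the closed convex envelope of $f_B$ and all tradeoff functions of single bootstrapped $f_B$-DP releases. It is a symmetric tradeoff function whose profile is the supremum of their profiles. Fix $\eta>0$ and apply the last display at $s'=\min\{e^{-\eta}s,\eta\}$. Since $e^{s'}\le1+s$,
\[
d_B(s)\le d_{g_B}(s)\le e^\eta d_B(\min\{e^{-\eta}s,\eta\}).
\]
Lemma~\ref{lem:limit} now shows that every limit point of $B\int d_{g_B}k_t$ lies between $\Lambda(t)$ and
\[
2e^{2\eta}(c+\eta\ell)+\frac{e^\eta\ell}{t(1-t)}.
\]
Letting $\eta\downarrow0$ gives $g_B^{\otimes B}\to f$. By composition, $\limsup_B\delta^*_{B,n_B}(f_B;\ep)\le\delta_f(\ep)$.

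\emph{A family of $f_B$-DP mechanisms.}
Choose densities $p,q$ in a variable $y$ with $T(p,q)=f_B$. Put
\[
\xi=d_B(0),\qquad p_0=\frac{\min\{p,q\}}{1-\xi},\qquad e_+=(p-q)_+,\qquad e_-=(q-p)_+ .
\]
Fix $\zeta\in(0,1)$ and let $\Omega=\{q\le\zeta p\}$. Add a second output coordinate $u\in[0,1]$, with Lebesgue measure. Set $\tilde e_+(y,u)=e_+(y)\mathbf 1\{u\le\zeta\}/\zeta$ for $y\in\Omega$, and $\tilde e_+=e_+$ elsewhere. Each of $e_+,e_-,\tilde e_+$ has mass $\xi$. Choose integers $K=K_B\to\infty$ with $K\xi\to0$, and put $\lambda=1-K\xi$. For $i+j\le K$, define the probability density
\[
M_{i,j}=(1-\lambda\xi(i+j))\,p_0+\lambda\big[\min\{i,1\}\,e_++(i-1)_+\,\tilde e_++j\,e_-\big].
\]
On a dataset in $\{0,+,-\}^n$, the mechanism samples from $M_{i,j}$, where $i$ and $j$ count the signs $+$ and $-$ among the first $K$ nonzero entries.

Pad this list of entries with zeros to length $K$. Changing one record changes the resulting multiset in at most one element. So the output laws on two neighbors lie among $M_{i,j}$, $M_{i+1,j}$ and $M_{i,j+1}$ for some $i+j<K$. Put $F=M_{i,j}-\lambda\xi p_0$. Each of these laws is $F+\lambda e$, where $e$ is one of $\xi p_0,e_+,e_-$, or $e=\tilde e_+$ and $i\ge1$. Also $F\ge\lambda p_0\ge\lambda\min\{p,q\}$, and $F\ge\lambda p$ if $i\ge1$. For two such laws and $s\ge0$,
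\[
H_{1+s}(F+\lambda e\,\|\,F+\lambda e')\le\int(\lambda e-sF)_+ .
\]
For $e=e_\pm$, this is at most $\lambda\int(e_\pm-s\min\{p,q\})_+=\lambda d_B(s)$. The same bound holds for $e=\tilde e_+$, because $\zeta(e_+/\zeta-sp)_+\le(e_+-sq)_+$ on $\Omega$. For $e=\xi p_0$, it is at most $(\xi-s)_+\le d_B(s)$. The mechanism is therefore $f_B$-DP.

\emph{The general lower bound.}
Let $P$ and $Q$ be the laws of one bootstrapped release on $(+,0,\dots,0)$ and $(-,0,\dots,0)$. With $\bar N=\min\{N,K\}$, they are $\E M_{\bar N,0}$ and $\E M_{0,\bar N}$. Their $y$-marginals are
\[
\bar p=(1-\tau\xi)p_0+\tau e_+,\qquad\bar q=(1-\tau\xi)p_0+\tau e_-,
\]
where $\tau=\lambda\E\bar N\le1$ tends to $1$. Both $H_{1+s}(\bar p\|\bar q)$ and $H_{1+s}(\bar q\|\bar p)$ equal $\tau d_B(\beta s)$, where $\beta=(1-\tau\xi)/(\tau(1-\xi))\to1$. Since $k_t(s/\beta)/k_t(s)\to1$ uniformly in $s$,
\begin{equation}\label{eq:marginal}
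B\Big(1-\int\bar p^{\,t}\bar q^{\,1-t}\Big)\to-\log\rho_f(t).
\end{equation}
Thus $T(\bar p,\bar q)^{\otimes B}\to f$. This proves the claim about the lower limit and completes the proof of sufficiency.

\emph{Necessity.}
Suppose that $d(s_1)>d(s_2)$ for some $0<s_1<s_2$, and take $\zeta=1/(1+s_1)$. Since $d_B(s_1)-d_B(s_2)\le(s_2-s_1)\int_\Omega q$, we have $\liminf_BB\int_\Omega q>0$.

Given $y\in\Omega$ with $q(y)>0$, the coordinate $u$ is uniform on $[0,1]$ under $Q$. Under $P$, it is a mixture of that law and the uniform law on $[0,\zeta]$, and the latter has weight $\lambda\,\E(\bar N-1)_+\,e_+/\bar p$. We have $e_+\ge(1-\zeta)p$, $\bar p\le p/(1-\xi)$, and
\[
\E(\bar N-1)_+=\E\bar N-1+\Pr(N=0)\ge\tfrac14-o(1).
\]
For large $B$, the weight is therefore at least $(1-\zeta)/5$. The two conditional laws then have total variation distance at least $(1-\zeta)^2/5$, so their Hellinger affinity is at most $1-(1-\zeta)^4/50$. Since $\bar p\ge\bar q\ge q$ on $\Omega$,
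\[
\int\sqrt{dP\,dQ}\le\int\sqrt{\bar p\bar q}-\frac{(1-\zeta)^4}{50}\int_\Omega q .
\]
By \eqref{eq:marginal}, the affinity of $P^{\otimes B}$ and $Q^{\otimes B}$ has upper limit strictly below $\rho_f(1/2)$. If $\delta^*_{B,n_B}(f_B;\cdot)$ converged to $\delta_f$, then \eqref{eq:hell} and bounded convergence would make its lower limit at least $\rho_f(1/2)$. This is a contradiction.
\end{proof}

\subsection{Proofs for Section \ref{sec:second}}

The first three lemmas give the upper bound. They convert a bound on $S_\theta$ into a privacy profile, bound the variance of its increments, and compare it with a Gaussian.

\begin{lemma}\label{lem:integrate}
If $\pi_{S_\theta}\le\pi_{\sigma Z}+\eta$ for every $\theta$, where $\sigma>0$ and $\eta\ge0$, then every test satisfies $a(1)-e^\ep a(0)\le\delta_\sigma(\ep)+e^\ep\eta$.
\end{lemma}

\begin{proof}
Put $z_\theta=\ep/\sigma+\sigma/2-\sigma\theta$ and $\gamma(\theta)=\varphi(z_1)/\varphi(z_\theta)$. Then $\gamma(0)=e^\ep$, $\gamma(1)=1$ and $\gamma'=-\sigma z_\theta\gamma$. By log-convexity, $\gamma\le e^\ep$ on $[0,1]$. Lemma~\ref{lem:score} gives
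\[
(\gamma a)'=\gamma\,\E_\theta[\psi(S_\theta-\sigma z_\theta)]\le\gamma\,\pi_{\sigma Z}(\sigma z_\theta)+e^\ep\eta=\big(\gamma\,\Phi(-z_\theta)\big)'+e^\ep\eta .
\]
Integrate over $[0,1]$ and use \eqref{eq:gdp}.
\end{proof}

For centered variables $X,X'$ with four moments, the function $\mathcal D=\pi_X-\pi_{X'}$ satisfies
\begin{equation}\label{eq:stop}
\int\mathcal D=\frac{\E X^2-\E X'^2}{2},\qquad
\int|\mathcal D|\le\E\big[|X-X'|(|X|+|X'|)\big],\qquad
\int y^2|\mathcal D(y)|\,dy\le\frac{\E X^4+\E X'^4}{12}.
\end{equation}
These follow from Fubini's theorem, on writing $\mathcal D(y)=\E(y-X)_+-\E(y-X')_+$ for $y<0$.

\begin{lemma}\label{lem:variance}
Let $R,A,A'$ be pairwise $G_\nu$-close and let $W=d(A'-A)/dR$. As $\nu\to0$, we have $\E_RW^2\le\nu^2+(\kappa+o(1))\nu^3$, uniformly over such triples. If $R\in\{A,A'\}$, then $\E_RW^2\le e^{\nu^2}-1$.
\end{lemma}

\begin{proof}
The last claim follows from Blackwell's theorem and data processing for the $\chi^2$ divergence. For the first, work under $R$. Put $X=W/\nu$ and $\bar A=(A+A')/2$, and define $\Gamma$ by $d\bar A/dR=1+\nu\Gamma$. Apply Lemma~\ref{lem:three} to $(R,A,A')$, $(R,R,A')$ and $(R,R,A)$. It shows that $X$, $\Gamma+X/2$ and $\Gamma-X/2$ are all dominated by $W_{G_\nu}/\nu$ in convex order.

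The divergence $\int(dA'-dA)^2/d\bar A$ also obeys data processing. It equals $4\E_{\bar A}\tanh^2(L/2)$, where $L=\log(dA'/dA)$. For the Gaussian pair, this is at most $\E_{\bar A}L^2=\nu^2+\nu^4/4$. Using $1/(1+x)\ge1-x$ for $x>-1$, we obtain
\begin{equation}\label{eq:var}
\E X^2-\nu\,\E[X^2\Gamma]\le\E\frac{X^2}{1+\nu\Gamma}\le1+\frac{\nu^2}4 .
\end{equation}

Suppose that, along some sequence $\nu\to0$, we had $\E X^2\ge1+\kappa'\nu$ with a fixed $\kappa'>\kappa$. By \eqref{eq:W}, the pairs $(X,\Gamma)$ are bounded in $L^4$. A subsequence converges in law, together with all moments of order at most three, to a pair $(X_0,\Gamma_0)$. Then $X_0\cx Z$, $\Gamma_0\pm X_0/2\cx Z$ and $\E X_0^2\ge1$. The first identity in \eqref{eq:stop} forces $\pi_{X_0}=\pi_Z$, so $X_0$ is standard normal. Hence $\E[X_0^2\Gamma_0]\le\kappa$. But \eqref{eq:var} gives $\E[X_0^2\Gamma_0]\ge\kappa'$, a contradiction.
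\end{proof}

We use Lindeberg's replacement in the following form. Given $x\in\R$, $s>0$ and partial sums $T_b=X_1+\dots+X_b$, put $g_k(y)=\E(y+s\sqrt kZ-x)_+$. With $Z$ independent of the $X_b$,
\begin{equation}\label{eq:lind}
\pi_{T_B}(x)-\pi_{s\sqrt BZ}(x)=\sum_{b=1}^B\E\big[g_{B-b}(T_{b-1}+X_b)-g_{B-b}(T_{b-1}+sZ)\big].
\end{equation}
For $k\ge1$, the function $g_k''$ is the density of $\cN(x,s^2k)$.

\begin{lemma}\label{lem:martingale}
Let $s=1+O(\nu)$ be deterministic. Suppose that, conditionally on the past, each $X_b$ satisfies $X_b\cx W_{G_\nu}/\nu$ and $\E X_b^2\le s^2$. Then $\pi_{T_B}\le\pi_{s\sqrt BZ}+O(\sqrt\nu\log B)$.
\end{lemma}

\begin{proof}
Condition on the past and put $\mathcal D=\pi_{X_b}-\pi_{sZ}$. Then $\mathcal D\le\pi_{W_{G_\nu}/\nu}-\pi_{sZ}$. By \eqref{eq:W} and \eqref{eq:stop},
\[
\sup\mathcal D=O(\nu),\qquad\int\mathcal D_+=O(\nu),\qquad\int\mathcal D\le0,\qquad\int y^2|\mathcal D|=O(1).
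\]
The term $b=B$ in \eqref{eq:lind} is therefore at most $O(\nu)$. For the other terms, choose $\lambda\in[0,1]$ such that $\tilde{\mathcal D}=\mathcal D_+-\lambda\mathcal D_-$ has integral zero. Then $\tilde{\mathcal D}\ge\mathcal D$ and $\int|\tilde{\mathcal D}|=O(\nu)$. The Cauchy--Schwarz inequality gives $\int|y\tilde{\mathcal D}(y)|\,dy=O(\sqrt\nu)$. With $k=B-b\ge1$, the conditional term in \eqref{eq:lind} equals
\[
\int\mathcal D(y)\,g_k''(T_{b-1}+y)\,dy
\le\int\tilde{\mathcal D}(y)\big[g_k''(T_{b-1}+y)-g_k''(T_{b-1})\big]dy=O(\sqrt\nu/k),
\]
because $g_k''\ge0$ and $\|g_k'''\|_\infty=O(1/k)$. Sum over $k$.
\end{proof}

The next two lemmas serve the lower bounds. The first analyzes a test based on a sum over releases. The second provides smooth near-maximizers in \eqref{eq:kappa}.

\begin{lemma}\label{lem:sum}
Suppose that a real statistic has the law of $Y$ under $P$ and the law of $-Y$ under $Q$, where $\E Y>0$. Let $X=(Y-\E Y)/\sqrt{\Var Y}$ be coupled with $Z$. Assume that
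\[
\eta=\|\E[X\mid Z]-Z\|_3+\|X-Z\|_3^2
\]
is below a sufficiently small absolute constant, and that $|\E e^{itX}|\le0.8$ for $1\le|t|\le L$, where $L\ge1$. Then, with $\sigma=2\sqrt B\,\E Y/\sqrt{\Var Y}$,
\[
H_{e^\ep}(P^{\otimes B}\|Q^{\otimes B})\ge\delta_\sigma(\ep)-e^\ep\,O\Big(\frac{\eta+1/L}{\sqrt B}+0.8^B\log L\Big).
\]
In particular, if $\|X-Z\|_3=O(B^{-1/2})$, the conclusion holds with error $O(e^\ep/B)$.
\end{lemma}

\begin{proof}
Put $\chi(t)=\E e^{itX}$ and $g(y)=e^{iy}-1-iy+y^2/2$, so that $|g'(y)|\le y^2/2$ and $|g''(y)|\le|y|$. Then $\chi(t)-e^{-t^2/2}=\E[g(tX)-g(tZ)]$. Expand $g$ at $tZ$ and condition the linear term on $Z$. H\"older's inequality gives $|\chi(t)-e^{-t^2/2}|=O(\eta|t|^3)$. For small $\eta$, it follows that $|\chi(t)|\le e^{-t^2/4}$ on $[-1,1]$.

By Esseen's smoothing inequality \cite[Section XVI.3]{feller}, the Kolmogorov distance between $Z$ and the standardized sum of $B$ copies of $Y$ is at most a constant times
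\[
\int_{-L}^L\frac{|\chi(t)^B-e^{-Bt^2/2}|}{|t|}\,dt+\frac1{L\sqrt B}.
\]
The integrand is $O(B\eta t^2e^{-(B-1)t^2/4})$ on $[-1,1]$ and at most $2\cdot0.8^B/|t|$ elsewhere. Applying the optimal Gaussian threshold test to the sum proves the bound. For the last claim, use $|\chi(t)-e^{-t^2/2}|\le|t|\,\|X-Z\|_1$ and take $L$ to be a small multiple of $\sqrt B$.
\end{proof}

For centered $X$, define $\|X\|_*=\sup_\psi\E[X\psi]/I(\E\psi)$, over tests with $0<\E\psi<1$. Replacing $\psi$ by $1-\psi$ shows that this is a norm, equal to the supremum of $|\E[X\psi]|/I(\E\psi)$ over tests with $0<\E\psi\le1/2$. By \eqref{eq:np}, $X\cx Z$ if and only if $\|X\|_*\le1$. Concavity of $I$ gives $\|X\|_*\le\|X\|_\infty/(2\varphi(0))$.

\begin{lemma}\label{lem:smooth}
For every $\kappa'<\kappa$, there is an even $c\in C_c^\infty(\R)$ with $\E c(Z)=0$, $\|c(Z)\pm Z/2\|_*<1$ and $\E[Z^2c(Z)]>\kappa'$.
\end{lemma}

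\begin{proof}
Take a feasible $\Gamma$ in \eqref{eq:kappa} with value above $\kappa'$. By Jensen's inequality, we may replace it by $\E[\Gamma\mid Z]$. By symmetry and convexity of the constraints, we may then take the even part of this function of $Z$. Neither step changes the value. Since $\|Z/2\|_*=1/2$, multiplying by a constant slightly below $1$ gives an even function $c_0$ with value above $\kappa'$ and $\|c_0(Z)+Z/2\|_*\le\rho$ for some $\rho\in[1/2,1)$. For even functions, the two signs give the same norm.

We approximate twice in $L^2(\varphi)$. Such approximation controls the value. It also controls all tests with $a=\E\psi\in[a_0,1/2]$, for any fixed $a_0>0$. So we only need a bound for small $a$ that is uniform over the approximations.

First let $c_L$ be $c_0$ clipped to $[-L,L]$. Pointwise, $c_L(Z)+Z/2$ is a convex combination of $c_0(Z)+Z/2$ and $Z/2$. Split $\psi$ according to these weights. Concavity of $I$ gives
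\[
\big|\E[(c_L(Z)-\E c_L(Z)+Z/2)\psi]\big|\le2\rho I(a/2)+a\,\E|c_0(Z)|=(\rho+o(1))I(a)\qquad(a\to0),
\]
because $I(a)\sim a\sqrt{2\log(1/a)}$. For large $L$, the bounded function $c_L-\E c_L(Z)$ therefore satisfies the required strict inequalities.

Next approximate this function by even centered functions $c\in C_c^\infty$ with a common bound $L'$. Then $|\E[(c(Z)+Z/2)\psi]|\le L'a+I(a)/2$, which is at most $3I(a)/4$ for small $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
\emph{Upper bound.}
Conditionally on $\cF_{b-1}$, the index drawn at position $J_b$ equals $1$ with probability $1/n$, and in that case $R_b\in\{A_b,A_b'\}$. Lemma~\ref{lem:variance} gives
\[
\E[(W_b/\nu)^2\mid\cF_{b-1}]\le s^2,\qquad s^2=1+\kappa v_n\nu+o(\nu),
\]
with deterministic $s$. Apply Lemma~\ref{lem:martingale} to $X_b=W_b/\nu$, rescale by $\nu$, and apply Lemma~\ref{lem:integrate}. This yields
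\[
\delta^*_{B,n}(G_\nu;\ep)\le\delta_{\mu s}(\ep)+O(e^\ep B^{-3/4}\log B).
\]
For $\ep\le\frac18\log B$, the error is $o(B^{-1/2})$. The second derivative of $\delta_\sigma(\ep)$ in $\sigma$ is bounded near $\mu$, uniformly in $\ep$, so \eqref{eq:gdp} gives the upper bound in this range. At $\ep=\frac18\log B$, the whole right side is $o(B^{-1/2})$. By monotonicity of profiles, every term in the theorem is $o(B^{-1/2})$ for larger $\ep$. It remains to prove the lower bound for $\ep\le\frac18\log B$.

\emph{A mechanism for the lower bound.}
Fix $0<\kappa'<\kappa$, a function $c$ from Lemma~\ref{lem:smooth}, and an integer $K\ge1$. Until we let them vary, implied constants may depend on $c$ and $K$. The function
\[
w(z)=\frac1{\varphi(z)}\int_z^\infty c(y)\varphi(y)\,dy
\]
is odd, smooth and compactly supported, and $c(z)=zw(z)-w'(z)$. Gaussian integration by parts gives
\[
\lambda:=\E w'(Z)=\E[Zw(Z)]=\tfrac12\E[Z^2c(Z)]>\kappa'/2 .
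\]
On $x\in\{-1,0,1\}^n$, let $j=\sum_ix_i$ and $k=\min\{K,\sum_i|x_i|\}$, and define
\[
\cM(x)=Z+\nu j/2+\nu k\,w(Z+\nu j/2).
\]

We check that $\cM$ is $\nu$-GDP for small $\nu$, for every $n$. If two neighbors have the same $k$, the outputs are the same function of two unit-variance Gaussians whose means differ by at most $\nu$. Otherwise their parameters are $(k,j)$ and $(k+1,j\pm1)$ with $|j|\le k<K$. For $t\in[0,1]$, put
\[
u=\nu(j\pm t)/2,\qquad h=\nu(k+t),\qquad Y_t=Z+u+h\,w(Z+u).
\]
For a smooth test $\psi$ with bounded derivative, integration by parts gives
\[
\frac d{dt}\E\psi(Y_t)=\nu\,\E\big[\psi(Y_t)(Z\omega(Z)-\omega'(Z))\big],\qquad
\omega(z)=\pm\frac12+\frac{w(z+u)}{1+h\,w'(z+u)} .
\]
Since $u,h=O(\nu)$ and $w$ has compact support, $Z\omega(Z)-\omega'(Z)$ differs from $c(Z)\pm Z/2$ by a centered variable that is uniformly $O(\nu)$. Its norm $\|\cdot\|_*$ is therefore at most $1$ for small $\nu$. Hence $|\frac d{dt}\E\psi(Y_t)|\le\nu I(\E\psi(Y_t))$, and $\Phi^{-1}(\E\psi(Y_t))$ changes by at most $\nu$ on $[0,1]$. Approximation in $L^1$ extends this to all tests, which proves $\nu$-GDP.

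\emph{Its bootstrap privacy.}
Bootstrap $\cM$ on $(\pm1,0,\dots,0)$, and put $\bar N=\min\{N,K\}$. Since $w$ is odd, the output laws are those of $\pm Y$, where
\[
Y=Z+\nu N/2+\nu\bar N\,w(Z+\nu N/2).
\]
Taylor expansion gives $\|Y-Z\|_3=O(\nu)$ and
\[
\E Y=\frac\nu2\big(1+\nu\lambda\,\E[N\bar N]\big)+O(\nu^3),\qquad\Var Y=1+2\nu\lambda\,\E\bar N+O(\nu^2).
\]
By Lemma~\ref{lem:sum}, the profile of $B$ releases is at least $\delta_\sigma(\ep)-O(e^\ep/B)$, where
\[
\sigma=\mu\big(1+\nu\lambda\,\E[(N-1)\bar N]+O(\nu^2)\big).
\]
Moreover, $\E[(N-1)\bar N]\ge v_n-\E N^3/K$. Let $B\to\infty$, then $K\to\infty$, and then $\kappa'\uparrow\kappa$. This proves the lower bound and the last sentence of the theorem.

\emph{Bounds on $\kappa$.}
Let $r=\Phi^{-1}(2/3)\approx0.43073$, so that $\varphi(r)\approx0.36360$. Take $\Gamma=|Z|/2$ on $\{|Z|>r\}$ and $\Gamma=-3\varphi(r)$ elsewhere. We compare $\Gamma+Z/2$ with $Z$ using three pieces of probability $1/3$.
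\begin{itemize}
\item On $\{Z>r\}$, the two variables agree.
\item On $\{Z<-r\}$, we have $\Gamma+Z/2=0$. This is dominated in convex order by the law of $Z$ given $|Z|\le r$.
\item Given $|Z|\le r$, the variable $\Gamma+Z/2$ has mean $-3\varphi(r)$ and is supported on an interval where its density is at least $6\varphi(r)$. The law of $Z$ given $Z<-r$ has the same mean and density at most $3\varphi(r)$. Subtracting from a convex function its chord over that interval shows that the second law dominates the first. (This is the cut criterion of Karlin and Novikoff \cite{kn}.)
\end{itemize}
Since $\Gamma$ is even in $Z$, it satisfies both constraints. Its value gives
\[
\kappa\ge\varphi(r)\big(1+r^2+6r\varphi(r)\big)>0.772 .
\]

Conversely, let $\Gamma$ be feasible and put $F(t)=\E[\Gamma\mathbf 1\{|Z|>t\}]$ for $t>0$. Testing $\Gamma\pm Z/2$ on $\{\pm Z>t\}$ gives $F(t)\le\varphi(t)$. Since $\Gamma\cx Z$, we also have $F(t)\le I(2\Phi(t)-1)$. The last function is concave on $[0,r]$, so there it lies below its tangent $\varphi(r)(1-2r(r-t))$ at $r$. Hence
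\[
\E[Z^2\Gamma]=\int_0^\infty2tF(t)\,dt\le\varphi(r)\big(2+r^2-\tfrac23r^4\big)<0.787 .\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:gauss}}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Upper bound.}
Condition on $\cF_{b-1}$, the $b$th resample and $J_b$. Let $\xi$ be the noise vector. Let $u$ and $u'$ be the changes in the statistic when entry $J_b$ is overwritten by $x$ and by $x'$. Then $|u|,|u'|,|u-u'|\le\nu$, and
\[
W_b=e^{u'\cdot\xi-|u'|^2/2}-e^{u\cdot\xi-|u|^2/2}=(u'-u)\cdot\xi+r_b,
\]
where $\E r_b=0$, $\E[r_b\xi]=0$ and $\|r_b\|_5=O(\nu^2)$, independently of the dimension.

Using fresh standard normal variables $Z_b$, which we add to the filtration, put
\[
U_b=(u'-u)\cdot\xi+\sqrt{\nu^2-|u'-u|^2}\,Z_b,\qquad X_b=U_b+r_b .
\]
The $U_b$ are independent $\cN(0,\nu^2)$ variables, each independent of the past, and $\E[U_br_b\mid\cF_{b-1}]=0$. By Jensen's inequality, $S_\theta\cx T_B=\sum_bX_b$. By Lemma~\ref{lem:integrate}, it suffices to show that \eqref{eq:lind}, with $s=\nu$, is $O(1/B)$ uniformly in the threshold $x$.

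The term $b=B$ is at most $\E|r_B|=O(\nu^2)$. For $k=B-b\ge1$, put $t=\nu\sqrt k$ and $\omega(z)=1/(1+z^2)$. Then $g_k''\le1/t$. Since $t\ge\nu$ and $\omega(z+h)\le2(1+h^2)\omega(z)$,
\[
|g_k'''(T_{b-1}+y)|=O\Big(t^{-2}\,(1+y^2/\nu^2)\,\omega\Big(\frac{T_{b-1}-x}t\Big)\Big).
\]
Expand $g_k$ to second order at $T_{b-1}$ in the difference $g_k(T_{b-1}+U_b+r_b)-g_k(T_{b-1}+U_b)$. The terms in $r_b$ and $U_br_b$ have conditional mean zero. The term in $r_b^2$ contributes $O(\nu^4/t)$. With $M=|U_b|+|r_b|$, the two remainders differ by at most $|r_b|M^2\sup_{|y|\le M}|g_k'''(T_{b-1}+y)|$. By H\"older's inequality, the $b$th term is therefore
\begin{equation}\label{eq:term}
O\Big(\frac{\nu^3}{\sqrt k}+\frac{\nu^2}k\,\E\,\omega\Big(\frac{T_{b-1}-x}t\Big)\Big).
\end{equation}

The first parts of \eqref{eq:term} sum to $O(1/B)$, and so do the second parts with $k>B/2$. Suppose that $k\le B/2$. Then $T_{b-1}$ is the sum of the Gaussian variable $\sum_{i<b}U_i$, whose density is $O(1)$, and the martingale $\sum_{i<b}r_i$, whose variance is $O(1/B)$. Chebyshev's inequality at level $B^{-1/3}$ shows that the Kolmogorov distance between $T_{b-1}$ and this Gaussian is $O(B^{-1/3})$. Since $\omega$ is integrable and has total variation $2$, the expectation in \eqref{eq:term} is $O(t+B^{-1/3})$. Finally,
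\[
\nu^2\sum_{k\le B/2}\frac{\sqrt{k/B}+B^{-1/3}}k=O(1/B).
\]

\emph{Lower bound.}
Take the three records $0$ and $x_\pm=(\pm1/2,\sqrt3/2)$ in $\R^2$. Their pairwise distances are $1$, so the statistic $\nu\sum_ix_i$ has sensitivity $\nu$. On $(x_\pm,0,\dots,0)$, one release is
\[
(O_1,O_2)=\big(Z\pm\nu N/2,\ Z'+\sqrt3\,\nu N/2\big),
\]
where $Z'$ is another standard normal variable. Put $\beta=\sqrt3\,v_n/2$ and use the statistic
\[
Y=O_1\big(1+\beta\nu(O_2-\sqrt3\,\nu/2)\big).
\]
Its two laws are mirror images. Under the plus sign,
\[
\E Y=\frac\nu2\Big(1+\frac34v_n^2\nu^2\Big),\qquad
\Var Y=1+\frac{v_n+3v_n^2}4\,\nu^2+O(\nu^4).
\]
Also $\E[Y\mid Z]=Z+\E Y$ and $\|Y-Z\|_3=O(\nu)$, so $\eta=O(\nu^2)$ in Lemma~\ref{lem:sum}. Given $(N,Z')$, the standardized variable $X$ is normal, with a variance that tends to $1$ in probability uniformly in $n$. Hence $\sup_{|t|\ge1}|\E e^{itX}|\le e^{-1/2}+o(1)$, and we may take $L=B$. The profile is thus at least $\delta_\sigma(\ep)-O(e^\ep B^{-3/2})$, where
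\[
\sigma=\mu\Big(1+\frac{v_n(3v_n-1)}8\,\nu^2+O(\nu^4)\Big).
\]
Equation \eqref{eq:gdp} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
On $(0,\dots,0)$ and $(1,0,\dots,0)$, one release has the laws of $Z$ and $Z+\nu N$. Let $p$ be the density of the latter. The ratio $p(y)/\varphi(y)=\E e^{\nu Ny-\nu^2N^2/2}$ is increasing. At $y=\nu t$ with bounded $t$, it equals $1+\nu^2(t-(1+v_n)/2)+O(\nu^4)$. It therefore crosses $1$ at
\[
y_0=\nu(1+v_n)/2+O(\nu^3).
\]

We symmetrize this pair, as in the subsampling theorem of \cite{drs}. Let $P$ have density $p(y_0+y)$ for $y>0$, density $\varphi(y_0+|y|)$ for $y<0$, and its remaining mass at $0$. That mass is
\[
\Phi(y_0)-\E\Phi(\nu N-y_0)=\varphi(0)v_n\nu+O(\nu^3),
\]
which is positive for large $B$. Let $Q$ be the mirror image of $P$. For $\gamma\ge1$,
\[
H_\gamma(P\|Q)=H_\gamma(Q\|P)=H_\gamma(p\|\varphi).
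\]
So $P$ and $Q$ are $g_B$-close, and $\delta_{g_B^{\otimes B}}(\ep)\ge H_{e^\ep}(P^{\otimes B}\|Q^{\otimes B})$.

For $Y\sim P$, the positive and negative parts of $Y$ have the laws of $(Z+\nu N-y_0)_+$ and $(Z-y_0)_+$. The expansions
\[
\E(Z+h)_+=\varphi(0)+\frac h2+\frac{\varphi(0)h^2}2+O(|h|^3),\qquad
\E(Z+h)_+^2=\frac12+2\varphi(0)h+O(h^2)
\]
give $\E Y=\nu/2+O(\nu^3)$ and $\Var Y=1-2\varphi(0)v_n\nu+O(\nu^2)$. Couple $Y$ and $Z$ monotonically. This coupling is optimal in $L^3$ both for their positive parts and for their negative parts, so $\|Y-Z\|_3\le\|\nu N-y_0\|_3+y_0=O(\nu)$. Lemma~\ref{lem:sum} applies with $\sigma=\mu(1+\varphi(0)v_n\nu+O(\nu^2))$. Since $2\varphi(0)=\sqrt{2/\pi}$, the result follows from \eqref{eq:gdp}.
\end{proof}

\end{document}
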